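# A One-Induction Proof for Online Learning under Adversarial Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner acting on a data stream often has to respect constraints that drift over time and that it sees only when it violates them. Kolev, Martius and Muehlebach (2023) proved that in this setting their algorithm, Constraint Violation Velocity Projection (CVV-Pro), has regret $\mathcal O(\sqrt T)$ and constraint violation $\mathcal O(1/\sqrt t)$ in every round $t$. We give a short, self-contained proof of their theorem, with the same algorithm, the same assumptions and smaller constants. The original analysis first bounds the iterates and then studies feasibility. We show that the first stage is unnecessary: after rescaling the constraints, one invariant yields bounded iterates, bounded velocities and the feasibility rate together.

## 1 Introduction

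Sequential decisions are frequently limited by safety requirements or shared resources that are not known in advance. Kolev et al. (2023) model this as an online convex optimization problem in which the environment controls both the costs and the constraints.

In round $t$ the learner plays $x_t\in\mathbb R^n$ and faces a cost $f_t$ and a feasible set $\mathcal C_t=\{x\mid g_t(x)\ge0\}$, where $g_t=(g_{t,1},\dots,g_{t,m})$. Its goal is to ensure, for every $T\ge1$ and every $i$,

$$
\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal C_T}\sum_{t=1}^T f_t(x)\le\mathcal O(\sqrt T)
\qquad\text{and}\qquad
g_{T,i}(x_T)\ge-\mathcal O(1/\sqrt T).
$$

We work under their assumptions. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal B_r$ is the closed ball of radius $r$ around the origin.

**Assumption 1.1.** There are $R,L_{\mathcal F},L_{\mathcal G}>0$ and $\beta_{\mathcal G}\ge0$ such that, for all $t\ge1$ and $i\le m$:

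1. $f_t$ is convex and $\|\nabla f_t\|\le L_{\mathcal F}$ on $\mathcal B_{4R}$;
2. $g_{t,i}$ is concave, its gradient is $\beta_{\mathcal G}$-Lipschitz, and $\|\nabla g_{t,i}\|\le L_{\mathcal G}$ on $\mathcal B_{4R}$;
3. $\emptyset\ne\mathcal C_t\subseteq\mathcal B_R$.

Let $I_t=\{i\le m\mid g_{t,i}(x_t)\le0\}$ index the violated constraints, and let

$$
\mathcal S_t=\{x\mid\nabla g_{t,i}(x_t)^\top(x-x_t)\ge0\ \text{ for all }i\in I_t\}.
$$

**Assumption 1.2 (Interaction protocol).** Round $t$ has three stages:

1. the learner plays $x_t$;
2. the environment picks $f_t$ and $g_t$, subject to $\mathcal C_t\subseteq\mathcal S_\ell$ for all $1\le\ell<t$;
3. the learner sees the value and gradient at $x_t$ of $f_t$ and of each $g_{t,i}$ with $i\in I_t$.

In addition, the constraints may change by only $\mathcal O(1/t)$ per round (Assumption 3.1).

The main obstacle in analyzing CVV-Pro is a circular dependence. Controlling the violations requires a bound on the velocity of the iterates, and the velocity is bounded only if the iterates are. The iterates, in turn, are held back only by an auxiliary ball constraint, which may itself be violated. We go around this circle once per round, inside the feasibility induction.

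### 1.1 Related Work

Velocity projections were introduced for offline problems by Muehlebach and Jordan (2022). The online model, the algorithm with its ball constraint, and the theorem proved here are due to Kolev et al. (2023, Theorem 3.3). Their proof uses twelve auxiliary statements. One group bounds the velocity in terms of the violation of the ball constraint, absorbs this bound into a weakened contraction, and solves the resulting recursion by induction (D.2, E.3–E.5). A second group derives and solves another recursion for the remaining constraints (D.6, F.4, F.5). A third treats the geometry and the regret (2.2, 2.3, D.3, D.4, F.3). We keep their two test velocities, $\alpha(z-x_t)$ and $v_t+x-x_t$, and their distinction between violated and satisfied constraints. Our regret argument is theirs in condensed form, and it ends with the telescoping sum of Zinkevich (2003).

The closest later analysis is that of Zhang, He and Muehlebach (2024), for variational inequalities with fixed constraints. Like us, they use the optimality condition of the projection directly, without normal cones. Their feasibility induction includes the ball constraint, but it takes its velocity bound from a separate boundedness result (their Lemma 1). Zhou et al. (2025) remove the ball under strong convexity or strong monotonicity, and use an expanding ball in the monotone case. Yao et al. (2026) avoid the circular dependence by changing the algorithm: they cap the velocity and project the iterates onto a ball. Hutchinson and Alizadeh (2025) study a different online method, based on Polyak steps, for a fixed constraint. These works do not treat drifting constraints, and we know of no other proof of the theorem of Kolev et al.

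Viewing feasibility as the invariance of a set is standard for control barrier functions; see Allibhoy and Cortés (2024). Our invariant can be read as a discrete-time version in which the set shrinks with the step size.

### 1.2 Main Contributions

We prove the full theorem with one induction and one telescoping sum. The proof is shorter for three reasons.

1. **Boundedness needs no separate argument.** The algorithm is unchanged when a constraint is multiplied by a positive number. With suitable factors, the ball and the adversary's constraints obey the same two inequalities and the same invariant. The ball's instance of that invariant bounds the current iterate.
2. **The velocity enters only as a constant.** A Pythagorean inequality turns the current bound on the iterate into a numerical bound on the velocity, which is small enough to restore the invariant. No violation-dependent term has to be absorbed into the contraction.
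3. **Drift needs no separate argument.** It has the same order as the Taylor remainder, and we merge the two at the outset. The results for fixed constraints then follow from the main theorem.

The leading constants $246$, $265$ and $27$ in the regret, feasibility and attraction bounds become $28$, $120$ and $6$.

### 1.3 Outline

Section 2 recalls the algorithm and one fact about projections. Section 3 states and proves the theorem, and then deduces the time-invariant results.

## 2 Velocity Projection

### 2.1 Constraint Violation Velocity Projection (CVV-Pro)

Write $g_{t,m+1}(x)=g_{m+1}(x)=\frac12(R^2-\|x\|^2)$ for the ball (or hypersphere) constraint.

> **Algorithm 1** (CVV-Pro with the augmented velocity polyhedron; Kolev et al., 2023)
>
> **Input:** $\alpha>0$, step sizes $\eta_t>0$, and $x_1\in\mathcal B_R$. **For** $t=1,2,\dots$:
>
> 1. **Play** $x_t$. Set $J_t=I_t\cup\{m+1\}$ if $\|x_t\|>R$, and $J_t=I_t$ otherwise.
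> 2. **Form** $V_t=\{v\mid\nabla g_{t,i}(x_t)^\top v\ge-\alpha g_{t,i}(x_t)\text{ for all }i\in J_t\}$.
> 3. **Project** $-\nabla f_t(x_t)$ onto $V_t$ to obtain $v_t$.
> 4. **Update** $x_{t+1}=x_t+\eta_tv_t$.

Note that $g_{t,i}(x_t)\le0$ for $i\in J_t$ and $g_{t,i}(x_t)\ge0$ for $i\notin J_t$. For every $i\le m+1$, concavity gives

$$
g_{t,i}(z)\ge0\quad\Longrightarrow\quad\nabla g_{t,i}(x_t)^\top(z-x_t)\ge-g_{t,i}(x_t).\tag{1}
$$

Since $\mathcal C_t\subseteq\mathcal B_R$, it follows that $\alpha(z-x_t)\in V_t$ for every $z\in\mathcal C_t$. In particular $V_t$ is non-empty, so the algorithm is well defined.

### 2.2 Structural Result

We need only the following elementary property of projections.

**Lemma 2.1 (Projection).** Let $v$ be the projection of $-d$ onto a closed convex set $V$. Then every $w\in V$ satisfies

$$
\text{i) }\ (v+d)^\top(w-v)\ge0,\qquad\qquad\text{ii) }\ \|v\|^2\le\|d\|^2+\|w\|^2.
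$$

*Proof.* Part i) is the first-order optimality condition for minimizing $\frac12\|\cdot+\,d\|^2$ over $V$. Part ii) follows from i) and the identity

$$
\|d\|^2+\|w\|^2-\|v\|^2=\|w-v-d\|^2+2(v+d)^\top(w-v).\qquad\square
$$

## 3 Online Learning under Adversarial Nonlinear Constraints

### 3.1 Problem Formulation

We leave the size of the drift as a parameter.

**Assumption 3.1 (Decay Rate).** There is $\Delta\ge0$ such that $\|g_{t+1}(x)-g_t(x)\|_\infty\le\Delta/(t+16)$ for all $x\in\mathcal B_{4R}$ and $t\ge1$.

Kolev et al. assume this with $\Delta=98\,[L_{\mathcal G}/R+3\beta_{\mathcal G}]R^2$.

### 3.2 Main Result

**Theorem 3.2 (Time-Varying Constraints).** Let Assumptions 1.1, 1.2 and 3.1 hold, and put

$$
c=8L_{\mathcal G}R+6\beta_{\mathcal G}R^2+\tfrac87\Delta.
$$

Run Algorithm 1 from any $x_1\in\mathcal B_R$ with $\alpha=L_{\mathcal F}/R$ and $\eta_t=\frac1{\alpha\sqrt{t+15}}$. Then, for all $T\ge1$, $t\ge1$ and $i\le m$:

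- **(regret)** $\quad\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal C_T}\sum_{t=1}^Tf_t(x)\le28L_{\mathcal F}R\sqrt T$;
- **(feasibility)** $\quad g_{t,i}(x_t)\ge-c/\sqrt{t+15}$;
- **(attraction)** $\quad g_{m+1}(x_t)\ge-6R^2/\sqrt{t+15}$.

For the value of $\Delta$ used by Kolev et al.,

$$
c=120L_{\mathcal G}R+342\beta_{\mathcal G}R^2\le120\,[L_{\mathcal G}/R+3\beta_{\mathcal G}]R^2.
$$

Theorem 3.2 therefore implies their Theorem 3.3, which has $246$, $265\,[L_{\mathcal G}/R+4\beta_{\mathcal G}]R^2$ and $27$ in place of $28$, $c$ and $6$.

### 3.3 Proof of Theorem 3.2

**Normalization.** Replace $x$, $v$, $f_t$, $g_{m+1}$ and $\eta_t$ by $x/R$, $v/L_{\mathcal F}$, $f_t/(L_{\mathcal F}R)$, $g_{m+1}/R^2$ and $\alpha\eta_t$. This change of units maps runs of the algorithm to runs of the algorithm. It turns $L_{\mathcal G}$ and $\beta_{\mathcal G}$ into $L_{\mathcal G}R$ and $\beta_{\mathcal G}R^2$, and it preserves $\Delta$ and $c$. We may thus assume $R=L_{\mathcal F}=\alpha=1$. Then $\eta_t=(t+15)^{-1/2}\le\frac14$, and convexity of $s\mapsto s^{-1/2}$ gives

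$$
\eta_{t+1}\ge\eta_t-\tfrac12\eta_t^3\ge\eta_t-\tfrac18\eta_t^2.\tag{2}
$$

The polyhedron $V_t$ is unchanged if we write it in terms of the rescaled constraints

$$
h_{t,i}=\frac{g_{t,i}}{c}\quad(i\le m),\qquad\qquad h_{t,m+1}(x)=\frac{g_{m+1}(x)}{6}=\frac{1-\|x\|^2}{12}.
$$

For $x\in\mathcal B_2$ and $\|v\|^2\le10$, all $m+1$ of them satisfy

$$
\|\nabla h_{t,i}(x)\|\le\tfrac16\quad\text{whenever }h_{t,i}(x)\ge0,\tag{3}
$$

$$
h_{t+1,i}(x+\eta_tv)\ge h_{t,i}(x)+\eta_t\nabla h_{t,i}(x)^\top v-\tfrac78\eta_t^2.\tag{4}
$$

Indeed, for $i\le m$ the gradient has norm at most $L_{\mathcal G}/c\le\frac18$. Since $x+\eta_tv\in\mathcal B_4$, the Taylor remainder and the drift together cost at most $(5\beta_{\mathcal G}+\Delta)\eta_t^2/c\le\frac78\eta_t^2$. For $i=m+1$ the gradient is $-x/6$, and $h_{t,m+1}(x)\ge0$ means $\|x\|\le1$. This constraint has no drift, and its remainder is $\eta_t^2\|v\|^2/12\le\frac56\eta_t^2$.

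**Feasibility and attraction.** Together, these two conclusions are exactly the invariant

$$
h_{t,i}(x_t)\ge-\eta_t\qquad\text{for all }i\le m+1,\tag{5}
$$

which we prove by induction on $t$. The point $x_1\in\mathcal B_1$ satisfies the ball constraint and lies within distance $2$ of a point of $\mathcal C_1\subseteq\mathcal B_1$. Hence $h_{1,i}(x_1)\ge-2L_{\mathcal G}/c\ge-\frac14=-\eta_1$ for $i\le m$, which settles $t=1$.

Assume (5) in round $t$. Its instance $i=m+1$ reads $\|x_t\|^2\le1+12\eta_t\le4$. Pick any $z\in\mathcal C_t$ and apply Lemma 2.1 ii) with $w=z-x_t\in V_t$. We obtain

$$
\|x_t\|\le2,\qquad\|v_t\|^2\le\|\nabla f_t(x_t)\|^2+\|z-x_t\|^2\le1+9=10.\tag{6}
$$

So (3) and (4) apply to $x_t$ and $v_t$. The definition of $V_t$ for $i\in J_t$, and (3) for $i\notin J_t$, give

$$
h_{t,i}(x_t)+\eta_t\nabla h_{t,i}(x_t)^\top v_t\ \ge\
\begin{cases}
(1-\eta_t)\,h_{t,i}(x_t), & i\in J_t,\\[2pt]
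-\frac{\sqrt{10}}6\,\eta_t, & i\notin J_t.
\end{cases}
$$

Both bounds are at least $-(1-\eta_t)\eta_t$: the first by (5), and the second because $\frac{\sqrt{10}}6\le\frac34\le1-\eta_t$. By (4) and (2),

$$
h_{t+1,i}(x_{t+1})\ge-(1-\eta_t)\eta_t-\tfrac78\eta_t^2=-\eta_t+\tfrac18\eta_t^2\ge-\eta_{t+1}.
$$

Thus (5), and with it (6), holds in every round.

**Regret.** Fix $x\in\mathcal C_T$ and $t\le T$. Every $i\in J_t$ satisfies $\nabla g_{t,i}(x_t)^\top(x-x_t)\ge0$. If $t<T$ and $i\le m$, this is the inclusion $\mathcal C_T\subseteq\mathcal S_t$. Otherwise $g_{t,i}(x)\ge0\ge g_{t,i}(x_t)$, and it follows from (1).

Consequently $v_t+x-x_t\in V_t$. Put $D_t=\|x_t-x\|^2$. Convexity of $f_t$ and Lemma 2.1 i) with $w=v_t+x-x_t$ yield

$$
f_t(x_t)-f_t(x)\le\nabla f_t(x_t)^\top(x_t-x)\le v_t^\top(x-x_t)=\frac{D_t-D_{t+1}}{2\eta_t}+\frac{\eta_t}2\|v_t\|^2.
$$

We sum by parts, with $1/\eta_0:=0$, and use that the step sizes decrease:

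$$
\begin{aligned}
\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)
&\le\sum_{t=1}^T\frac{D_t}2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+\sum_{t=1}^T\frac{\eta_t}2\|v_t\|^2\\
&\le\frac{\max_{t\le T}D_t}{2\eta_T}+\sum_{t=1}^T\frac{\eta_t}2\|v_t\|^2.
\end{aligned}\tag{7}
$$

By (6), $D_t\le9$ and $\|v_t\|^2\le10$. Since $\sum_{t\le T}\eta_t\le2\sqrt T$ and $\sqrt{T+15}\le4\sqrt T$, the right-hand side is at most $18\sqrt T+10\sqrt T=28\sqrt T$. This completes the proof. $\square$

### 3.4 Time-Invariant Constraints

The other two guarantees of Kolev et al., their Theorems E.1 and 2.1, also follow with smaller constants.

**Corollary 3.3 (Fixed Constraints).** Let Assumption 1.1 hold with $g_t=g$ for all $t$. Put $\alpha=L_{\mathcal F}/R$ and $c_0=8L_{\mathcal G}R+6\beta_{\mathcal G}R^2$.

i) With $\eta_t=\frac1{\alpha\sqrt{t+15}}$, the conclusions of Theorem 3.2 hold with $c=c_0$. Moreover, $\|x_t\|\le2R$ and $\|v_t\|\le\sqrt{10}\,L_{\mathcal F}$.

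ii) Suppose the algorithm is run without the ball constraint and with $\eta_t=\frac1{\alpha\sqrt t}$, and that $x_1,\dots,x_T\in\mathcal B_R$. Then the regret is at most $7L_{\mathcal F}R\sqrt T$, and $g_i(x_t)\ge-c_0/\sqrt t$ for all $t\le T$ and $i\le m$.

*Proof.* i) By (1), the fixed feasible set lies in every $\mathcal S_t$. Theorem 3.2 and (6) therefore apply with $\Delta=0$.

ii) The ball constraint would not be used in the first $T$ rounds, so omitting it changes nothing. Inequality (7) holds for any decreasing step sizes. In normalized units we now have $D_t\le4$ and, by Lemma 2.1 ii), $\|v_t\|^2\le5$. The regret is thus at most $2\sqrt T+5\sqrt T$.

For $t\le\min\{16,T\}$, Lipschitz continuity gives $g_i(x_t)\ge-2L_{\mathcal G}R\ge-c_0/\sqrt t$. If $T>16$, then $x_{16},\dots,x_T$ are the first iterates of a run as in part i) started at $x_{16}$, which gives the remaining bounds. $\square$

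## 4 Conclusion

The guarantees of CVV-Pro rest on one invariant: in suitable units, no constraint is violated by more than the current step size. Applied to the auxiliary ball, this invariant supplies the velocity bound needed to preserve it. Boundedness, attraction and feasibility under drift thus come from the same induction, and the regret bound follows from the usual telescoping sum. The proof also shows that the restriction $\mathcal C_t\subseteq\mathcal S_\ell$ on the adversary is needed only for the regret.

## References

A. Allibhoy and J. Cortés. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. *IEEE Transactions on Automatic Control*, 2024. arXiv:2204.01930.

S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. arXiv:2502.13112, 2025.

P. Kolev, G. Martius and M. Muehlebach. Online learning under adversarial nonlinear constraints. *Advances in Neural Information Processing Systems 36*, 2023. arXiv:2306.03655.

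M. Muehlebach and M. I. Jordan. On constraints in first-order optimization: A view from non-smooth dynamical systems. *Journal of Machine Learning Research* 23, 2022.

Y. Yao, L. O. Jolaoso, Y. Shehu and J.-C. Yao. Primal methods for constrained variational inequalities: Optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981, 2026.

L. Zhang, N. He and M. Muehlebach. Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859, 2024.

D. Zhou, H. Chen, S. Ma and J. Yang. On the convergence of constrained gradient method. arXiv:2511.17430, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*, 2003.
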